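# The Entire Regularization Path of a Convex Finite Sum for Nearly the Price of One Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative regularization approaches a bilevel selection problem by following the minimizers of $f+\lambda h$. We determine the cost of computing this whole path when $f$ is an average of $m$ convex $L$-smooth functions and $h$ is $\mu$-strongly convex and possibly nonsmooth. Let $Q=LH/(\mu\epsilon)$, where $H$ bounds the variation of $h$ along the path. Up to absolute constants, the randomized oracle complexity of solving the problems for all $\lambda\ge0$ to expected accuracy $\epsilon$ equals that of solving one of them plus $m+\min\{Q,\sqrt{mQ\ln Q}\}$. In particular, for $m\ge Q$ the whole path costs one solve and $O(1)$ further passes over the data, whereas warm-started grid search uses order $\sqrt Q$ passes. The method carries a recursive gradient estimate along the path while the regularization parameter increases. The matching lower bound holds for all randomized algorithms. The upper bound extends to nonsmooth losses with proximal oracles, such as the hinge loss.

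## I. Introduction

The selection problem asks for the best point, as measured by $h$, among the minimizers of a finite sum:

$$
\text{minimize } h(x)\quad\text{subject to}\quad x\in X^*\triangleq\arg\min_{y\in X}f(y),\qquad f\triangleq\frac1m\sum_{i=1}^m f_i. \tag{P}
$$

Amini and Yousefian [3] solve (P) with an incremental method that tracks the minimizers of $f+\lambda h$ as $\lambda$ changes. They ask whether such tracking can be combined with aggregated or variance-reduced gradients. Behind this lies a more basic question. The appeal of iterative regularization is that one run replaces a sequence of separate solves. For a finite sum, how much work can be shared between different values of $\lambda$? We answer this up to constant factors under the following conditions.

**Assumption 1 (Problem properties).**

(a) The set $X\subseteq\mathbb R^n$ is closed and convex, and $X^*\neq\emptyset$.

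(b) Each $f_i:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient.

(c) The function $h:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex. A number $H>0$ with $h(x_h^*)-\min_Xh\le H$ is known, where $x_h^*$ solves (P).

An *oracle call* returns $f_i(x)$ and $\nabla f_i(x)$ for one index $i$ and one $x\in X$. A *pass* is $m$ calls. Both $h$ and $X$ are known, and our method uses them only through values and proximal steps.

**Definition 1.** For $\lambda\ge0$, let $F_\lambda=f+\lambda h$ and $\mathcal E_\lambda(x)=F_\lambda(x)-\min_XF_\lambda$. An *$\epsilon$-path* is a random family $(\hat x_\lambda)_{\lambda\ge0}$ in $X$, available without further oracle calls, such that
$$\mathbb E\,\mathcal E_\lambda(\hat x_\lambda)\le\epsilon\qquad\text{for every }\lambda\ge0 .$$
Let $\mathsf N_{\rm path}$ be the least worst-case expected number of calls with which a randomized algorithm computes an $\epsilon$-path. The worst case is over all dimensions and all instances with given $m,L,\mu,H$. Define $\mathsf N_{\rm one}$ in the same way for the single value $\lambda=\epsilon/H$. Throughout,
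$$Q\triangleq LH/(\mu\epsilon)\ge3 .$$

### A. Example problems

**(i) Many constraints:** Take $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ for closed convex sets $C_i$. Then $L=1$, and an oracle call is one projection. The path lists the best compromises between $h$ and constraint violation.

**(ii) Sparse classification:** Take logistic losses $f_i$ and the elastic net $h(x)=\|x\|_1+\frac\mu2\|x\|^2$. The path is the family of models from which a user chooses. It is generally not differentiable in $\lambda$. The hinge loss used in [3] is covered by Corollary 2.

**Table I.** Passes needed for accuracy $\epsilon$, with the other problem constants fixed.

| Paper | Components | Output | Passes |
|---|---|---|---|
| [3] | nonsmooth | one point | $O(\epsilon^{-2-\delta})$, any $\delta>0$ |
| [18], [20] | smooth | one point | $\tilde O(\epsilon^{-1/2})$ |
| [19] | smooth | one value of $\lambda$ | $O(\ln\ln m+(m\epsilon)^{-1/2})$ |
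| [10], [16] with [1] | smooth | bounded range of $\lambda$ | $\tilde O(\epsilon^{-1/2})$ |
| **This work** | smooth | all $\lambda\ge0$ | one solve $+\,O\big(1+\min\{\frac1{m\epsilon},\sqrt{\frac{\ln(1/\epsilon)}{m\epsilon}}\}\big)$, optimal |

### B. Existing methods

**(i) A fixed parameter:** A small enough $\lambda$ sometimes solves (P) exactly [6], but the threshold is rarely known. In general, zero-respecting first-order methods cannot approximate the optimal value of (P) within any prescribed number of steps [23]. Accelerated methods for a single $\lambda$ give one-sided guarantees at both levels [18], [20]. For finite sums, one regularized problem can be solved with $O(m\ln\ln m+\sqrt{mQ})$ calls [19], which nearly matches the lower bound of [21].

**(ii) Iterative regularization:** Recursive gradient estimates have been combined with a decreasing parameter in [9], [13]. These works bound the cost of reaching a final point, rather than the cost of a uniformly accurate path.

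**(iii) Grid search:** Exact paths can have exponentially many pieces [8], so it is standard to solve a grid of problems with warm starts [7]. Order $\epsilon^{-1/2}$ grid points are sufficient and, for piecewise constant approximation, necessary [10], [16]. On $[0,L/\mu]$ this means $\sqrt Q$ points. A variance-reduced solver spends at least one pass on each, for a total of order $m\sqrt Q$ calls.

**(iv) Sharing work between problems:** Differential equations [14] and basis expansions [5] improve on grids when the path is sufficiently smooth. Variance reduction has also been shared across the successive prefixes of a finite sum [15], which is a different family of problems.

### C. Main contributions

For every $m\ge1$ and every $Q$ above an absolute constant, we prove

$$
\mathsf N_{\rm path}=\Theta\Big(\mathsf N_{\rm one}+m+\min\big\{Q,\sqrt{mQ\ln Q}\big\}\Big). \tag{1}
$$

No error bound, constraint qualification or differentiability of the path is assumed. The result has three consequences.

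- Up to logarithms, the whole path costs no more than one solve. This improves on grid search by a factor $\min\{\sqrt m,\sqrt Q\}$, again up to logarithms.
- For $m\ge Q$, the path costs one solve and $O(1)$ further passes.
- For $m\le Q/\ln Q$, the path costs $\Theta(\sqrt{mQ\ln Q})$, while one solve costs $O(\sqrt{mQ})$. The factor $\sqrt{\ln Q}$ is therefore unavoidable.

The upper bound rests on two observations. First, the variance that a moving parameter adds to the SARAH estimator [17] telescopes to a difference of two values of $h$. Second, the squared gradient error that can be tolerated at $\lambda$ is of order $\mu\lambda\epsilon$. If the path is traversed toward *larger* $\lambda$, old errors become harmless and need not be removed by a full gradient.

**Notation.** From now on $h$ includes the indicator of $X$, and $\min h=0$. We write $x_\lambda^*$ for the minimizer of $F_\lambda$, with $x_0^*=x_h^*$, and put $\eta(\lambda)=h(x_\lambda^*)$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ also hides logarithms.

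Section II describes the algorithm. Sections III and IV bound its error and its cost. Section V proves the lower bound, and Section VI concludes.

## II. Algorithm outline

A *state at $\lambda$* is a triple $(x,v,s)$ with $s\in\partial h(x)$, where $v$ estimates $\nabla f(x)$. We associate with it
$$\rho=v+\lambda s,\qquad e=\nabla f(x)-v,\qquad U=\|\rho\|^2+\|e\|^2 .$$
The basic routine moves a state from $a$ to $a+\omega$, using two oracle calls per step. Its stepsize is $\gamma=1/L$ unless stated otherwise.

> **Algorithm 1: Sweep**
>
> **Input:** a state $(x_0,v_0,s_0)$ at $a>0$, a width $\omega\ge0$, and a length $N$. Put $\lambda_k=a+k\omega/N$.
>
> **For** $k=0,\dots,N-1$:
> 1. Set $x_{k+1}=\operatorname{prox}_{\gamma\lambda_{k+1}h}(x_k-\gamma v_k)$. Define $s_{k+1}\in\partial h(x_{k+1})$ by
> $$d_k\triangleq(x_k-x_{k+1})/\gamma=v_k+\lambda_{k+1}s_{k+1}.$$
> 2. Draw $i$ uniformly. Set $\xi_k=\nabla f_i(x_{k+1})-\nabla f_i(x_k)$ and $v_{k+1}=v_k+\xi_k$.
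> 3. For $\lambda\in[\lambda_k,\lambda_{k+1}]$, define $\hat x_\lambda=\operatorname{prox}_{\gamma\lambda h}(x_k-\gamma v_k)$.

Where two intervals meet, either definition of $\hat x_\lambda$ may be used.

We also use a routine $\mathrm{Certify}(\lambda,x,t)$, constructed in Proposition 2. Starting from $x$, it returns a state at $\lambda$ with $e=0$ and $U\le\mu\lambda t$. The returned point therefore has $\mathcal E_\lambda\le t/2$.

The parameter range is divided into blocks $[a_j,a_{j+1}]$. Put $J=\ln Q$, $a_{-1}=0$, $a_0=\epsilon/H$, and for $j\ge0$,

$$
\kappa_j=\frac L{\mu a_j},\qquad w_j=\sqrt{\frac{J\max\{m,\kappa_j\}}Q},\qquad \omega_j=a_j\min\{1,w_j\},\qquad a_{j+1}=a_j+\omega_j .
$$

Note that $\kappa_0=Q$. Let $B$ be the first index with $a_B\ge4Q^2a_0$. Call the sum *long* if $mJ\ge Q$, and *short* otherwise. For long sums, $\omega_j=a_j=2^ja_0$. Define
$$\phi_j=2^{-j/2}H\quad\text{(long sums)},\qquad \phi_j=Hw_j/J\quad\text{(short sums)}.$$

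The work needed on a block depends on how much $\eta$ changes there. A pilot run estimates this change, and the main run allocates its steps accordingly.

> **Algorithm 2: IR-Path**
>
> **Input:** a point $x^\circ\in X$, intended as an approximate minimizer of $F_{a_0}$.
>
> **1. Pilot run.** Compute $z_0,\dots,z_{B+2}$ as follows.
> - *Long sums.* Call $\mathrm{Certify}(a_0,x^\circ,\epsilon)$. Sweep the blocks consecutively, passing on the state, with $\lceil40Q2^{-j/2}\rceil$ steps in block $j$. Let $z_j$ be the iterate at $a_j$.
> - *Short sums.* Obtain $z_j$ from $\mathrm{Certify}(a_j,z_{j-1},\omega_j\phi_j)$, starting from $x^\circ$ when $j=0$.
>
> **2. Budgets.** Read $h(z_j)$ as $H$ when $j<0$. For $0\le j<B$, put
> $$\hat H_j=\big(h(z_{j-2})-h(z_{j+3})\big)_++3\phi_j,\qquad \nu_j=\omega_j\hat H_j/\epsilon,\qquad N_j=\lceil\kappa_j(40+\nu_j)\rceil .$$
>
> **3. Main run.** Use fresh samples and process $j=0,\dots,B-1$ in order.
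> - *Long sums.* Return to the certified state at $a_0$. Sweep the blocks consecutively, with $N_j$ steps in block $j$.
> - *Short sums.* Start from $x^\circ$. Every call to Certify has tolerance $\epsilon$ and starts from the current point. If $\kappa_j\le m$, certify at $a_j$ and sweep with $N_j$ steps. Otherwise, cut the block into $\lceil\nu_j\rceil$ equal pieces, certify at the left end of each, and use that point on the whole piece.
>
> **4. Ends.** For $\lambda\le a_0$, use the main run's certified point at $a_0$. For $\lambda\ge a_B$, use $\operatorname{prox}_{\lambda h/L}(x^\infty-\nabla f(x^\infty)/L)$, where $x^\infty=\arg\min h$.

For long sums, no full gradient is computed while the blocks are traversed.

## III. Convergence analysis

This section shows that Algorithm 2 is accurate for every $\lambda$ (Theorem 1).

**Remark 1.** We use three standard facts about $F=f+\psi$, where $\psi$ is closed and $\sigma$-strongly convex.

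(a) If $r\in\partial F(x)$, then $F(x)-\min F\le\|r\|^2/(2\sigma)$. In particular, a state at $\lambda$ satisfies $\mathcal E_\lambda(x)\le U/(\mu\lambda)$.

(b) If $x^+=\operatorname{prox}_{\psi/L}(x-v/L)$, then $r=\nabla f(x^+)-v+L(x-x^+)$ belongs to $\partial F(x^+)$. Since $I-\nabla f/L$ is nonexpansive,
$$\|r\|\le L\|x^+-x\|+\|\nabla f(x)-v\|.$$
If $v=\nabla f(x)$, then also $F(x^+)\le F(x)-\frac L2\|x^+-x\|^2$.

(c) If $x^*$ minimizes $F$, then $\frac1m\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L(F(x)-\min F)$; see [22].

The first lemma compares different values of the parameter.

**Lemma 1.** For $x\in X$ and $\lambda,\lambda'\ge0$,
$$\mathcal E_{\lambda'}(x)\le\mathcal E_\lambda(x)+(\lambda'-\lambda)\big(h(x)-\eta(\lambda')\big). \tag{2}$$
If $0\le\lambda_-<\lambda<\lambda_+$, then
$$\eta(\lambda_+)-\frac{\mathcal E_\lambda(x)}{\lambda_+-\lambda}\le h(x)\le\eta(\lambda_-)+\frac{\mathcal E_\lambda(x)}{\lambda-\lambda_-}. \tag{3}$$
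In particular, $\eta$ is nonincreasing with values in $[0,H]$.

*Proof.* We have $\mathcal E_{\lambda'}(x)=F_\lambda(x)-F_\lambda(x^*_{\lambda'})+(\lambda'-\lambda)(h(x)-\eta(\lambda'))$, which gives (2). The left side of (2) is nonnegative, which gives (3). For the last claim, take $x=x_\lambda^*$. ∎

**Lemma 2 (A recursive error bound).** In Algorithm 1 with $\gamma\le1/L$,

$$(1+2\gamma\mu\lambda_k)\|d_k\|^2\le\|\rho_k\|^2+\tfrac2\gamma(\lambda_{k+1}-\lambda_k)\big(h(x_k)-h(x_{k+1})\big), \tag{4}$$

$$\|\rho_{k+1}\|^2+\tfrac1{\gamma L}\|\xi_k\|^2\le\|d_k\|^2, \tag{5}$$

$$\mathbb E_k\|e_{k+1}\|^2\le\|e_k\|^2+\mathbb E_k\|\xi_k\|^2, \tag{6}$$

where $\mathbb E_k$ averages over the index drawn at step $k$.

*Proof.* Put $y=x_{k+1}-x_k=-\gamma d_k$ and $D=h(x_{k+1})-h(x_k)$. Strong convexity gives
$$\langle s_{k+1},y\rangle\ge D+\tfrac\mu2\|y\|^2,\qquad \langle s_k,y\rangle\le D-\tfrac\mu2\|y\|^2 .$$
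Since $d_k-\rho_k=\lambda_{k+1}s_{k+1}-\lambda_ks_k$, it follows that
$$\langle d_k-\rho_k,y\rangle\ge(\lambda_{k+1}-\lambda_k)D+\mu\lambda_k\|y\|^2 .$$
Substituting $y=-\gamma d_k$ and using $2\langle d_k-\rho_k,d_k\rangle\ge\|d_k\|^2-\|\rho_k\|^2$ gives (4).

Cocoercivity of $\nabla f_i$ gives $\langle\xi_k,d_k\rangle\le-\|\xi_k\|^2/(\gamma L)$. Expanding the square of $\rho_{k+1}=d_k+\xi_k$ yields (5). Finally, $e_{k+1}=e_k+\mathbb E_k\xi_k-\xi_k$, which gives (6). ∎

Inequalities (5) and (6) come from the analysis of SARAH [17]. The point of (4) is that its last term telescopes when the increments of $\lambda$ are equal.

**Proposition 1 (Accuracy of a sweep).** Let $\omega>0$, $0\le a_-\le a-\omega/2$ and $a_+\ge a+3\omega/2$. Put $\Delta=\eta(a_-)-\eta(a_+)$ and $\kappa=L/(\mu a)$, and let $N\ge40\kappa$. For a given initial state and every $\lambda\in[a,a+\omega]$,

$$
\max\Big\{\frac{\mathbb EU_N}{\mu a},\ \mathbb E\,\mathcal E_\lambda(\hat x_\lambda)\Big\}\le\frac54\,\frac{U_0}{\mu a}+\frac{3\kappa\omega\Delta}N .
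$$

*Proof.* Define
$$R_k=U_0+\frac{2L\omega}N\big(h(x_0)-h(x_k)\big).$$
By (4)–(6), $U_k-R_k$ is a supermartingale starting at zero. Hence $\mathbb EU_k\le\mathbb ER_k$.

By (3) and Remark 1(a),
$$h(x_0)-h(x_k)\le\Delta+\frac{2(U_0+U_k)}{\mu a\omega}.$$
Therefore
$$R_k\le U_0+\frac{2L\omega\Delta}N+\frac{4\kappa}N(U_0+U_k). \tag{7}$$
There are finitely many outcomes, so all expectations are finite. Since $4\kappa/N\le1/10$, we obtain
$$\mathbb ER_k\le\tfrac54U_0+3L\omega\Delta/N .$$
This proves the bound on $\mathbb EU_N$.

Now let $\lambda=\lambda_k+\theta\omega/N$ with $\theta\in[0,1]$, and put $\hat d=L(x_k-\hat x_\lambda)$. The value of $h$ at a proximal point is nonincreasing in the proximal parameter, by the argument used for $\eta$. Thus $h(\hat x_\lambda)\ge h(x_{k+1})$. Inequality (4), with $\lambda$ in place of $\lambda_{k+1}$, gives
$$\|\hat d\|^2\le\|\rho_k\|^2+\theta(R_{k+1}-R_k).$$
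By Remark 1(a,b),
$$\mu a\,\mathcal E_\lambda(\hat x_\lambda)\le\|\hat d\|^2+\|e_k\|^2\le U_k+\theta(R_{k+1}-R_k). \tag{8}$$
The right side has mean at most $(1-\theta)\mathbb ER_k+\theta\,\mathbb ER_{k+1}$. ∎

To construct Certify we use the following result.

**Lemma 3 (Theorem 2.1 of [1]).** Let $F=f+\psi$, with $\psi$ closed and $\sigma$-strongly convex. For any fixed $\theta\in(0,1)$, the Katyusha method started at $x$ uses $O(m+\sqrt{mL/\sigma})$ calls and returns $x'$ with $\mathbb EF(x')-\min F\le\theta(F(x)-\min F)$.

The direct conversion of a small function gap into a small subgradient loses a factor $\ln(L/\sigma)$ in the cost. The next proposition avoids this loss. Its third step uses the recursive regularization idea of [2], [12].

**Proposition 2 (A certified solver).** With $\kappa=L/(\mu\lambda)$, the routine $\mathrm{Certify}(\lambda,x,t)$ can be implemented with
$$O\big((m+\sqrt{m\kappa})\ln(2+\mathcal E_\lambda(x)/t)\big)$$
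calls in expectation.

*Proof.* Consider $F=f+\psi$ with $\psi$ being $\sigma$-strongly convex. Put $\kappa=L/\sigma$, $\sigma_j=2^j\sigma$ and $G=F(x)-\min F$. By a *residual* at $z$ we mean $\nabla f(z)+s$, where $s$ is a known subgradient of the regularizer at $z$. Every regularizer below is $\psi$ plus an isotropic quadratic, so its proximal map is available.

*Step 1: contracting a residual.* Run Algorithm 1 with $\psi$ in place of $h$, with $a=1$, $\omega=0$ and $\gamma=1/(128L)$. By (4) and (5), $\sum_k\|\xi_k\|^2\le\|\rho_0\|^2/128$, and $\|\rho_N\|^2\le\|\rho_0\|^2/128$ for some $N=O(1+\kappa)$. By (6), the residuals $r_k=\rho_k+e_k$ satisfy

$$\mathbb E\|r_N\|^2\le\tfrac1{32}\|\rho_0\|^2+2\|e_0\|^2\le\tfrac1{16}\|r_0\|^2+3\|e_0\|^2. \tag{9}$$

*Step 2: a residual with $\mathbb E\|r\|^2\le2\sigma G$, using $O(m+\kappa)$ calls.* Let $K\ge0$ be least with $\sigma_K\ge L$, and put
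$$F^j=F+\tfrac12(\sigma_j-\sigma)\|\cdot-x\|^2 .$$
For $j=K,\dots,0$ we construct a point $y_j$ with an $F^j$-residual $r_j$ such that $\mathbb E\|r_j\|^2\le2\sigma_jG$. For $j=K$, compute $\nabla f(x)$ and take one proximal gradient step. Remark 1(b) gives $\|r_K\|^2\le2LG$.

Suppose $y_j$ has been constructed and $j\ge1$. Remark 1(a) gives $\mathbb EF^j(y_j)\le F(x)+G$. Since $\sigma_j-\sigma\ge\sigma_j/2$,
$$\mathbb EF(y_j)-\min F\le2G,\qquad\mathbb E\|y_j-x\|^2\le8G/\sigma_j .$$
The $F^{j-1}$-residual $r_j-\sigma_{j-1}(y_j-x)$ therefore has mean square at most $16\sigma_{j-1}G$.

Estimate $\nabla f(y_j)$ by $\nabla f(x)$ plus an average of $b=\lceil36L/\sigma_{j-1}\rceil$ independent samples of $\nabla f_i(y_j)-\nabla f_i(x)$. By Remark 1(c), the mean squared error is at most $12LG/b\le\sigma_{j-1}G/3$. Apply Step 1 to $F^{j-1}$ from this state. By (9), the resulting point $y_{j-1}$ has the required residual. This stage costs $O(L/\sigma_{j-1})$ calls, and these costs sum to $O(\kappa)$.

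*Step 3: a residual with $\mathbb E\|r\|^2\le11\sigma G$, using $O(m+\sqrt{m\kappa})$ calls.* Now let $K\ge0$ be least with $\sigma_K\ge L/m$. Put $y_0=x$ and $\tilde F_0=F$. For $j=1,\dots,K$, obtain $y_j$ from $y_{j-1}$ by applying Lemma 3 to $\tilde F_{j-1}$ with $\theta=1/8$, and put
$$\tilde F_j=\tilde F_{j-1}+\tfrac12\sigma_{j-1}\|\cdot-y_j\|^2 .$$
The regularizer in $\tilde F_j$ is $\sigma_j$-strongly convex. Finally, apply Step 2 to $\tilde F_K$ from $y_K$, obtaining $y_{K+1}$ and a residual $r'$. The total cost is $O(m+\sum_{j<K}\sqrt{mL/\sigma_j})=O(m+\sqrt{m\kappa})$.

Adding a quadratic centered at $y_j$ does not increase the gap of $y_j$. By induction and Remark 1(a), both $y_j$ and $y_{j+1}$ have expected $\tilde F_j$-gap at most $8^{-j}G$ for $0\le j\le K$. Hence
$$\|y_{j+1}-y_j\|_{L^2}\le4^{-j}\sqrt{8G/\sigma},\qquad \|r'\|_{L^2}\le\sqrt{2\sigma G}.$$
The vector $r=r'-\sum_{j=1}^K\sigma_{j-1}(y_{K+1}-y_j)$ is an $F$-residual at $y_{K+1}$, and
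$$\|r\|_{L^2}\le\sqrt{2\sigma G}+\sum_{j\ge1}2^{j-1}\cdot\tfrac43\,4^{-j}\sqrt{8\sigma G}=\tfrac73\sqrt{2\sigma G}\le\sqrt{11\sigma G}.$$

*Step 4: certification.* Take $\psi=\lambda h$. A round consists of Lemma 3 with $\theta=1/11$, then Step 3, then a full gradient to evaluate $r$. It gives $\mathbb E\|r\|^2\le\sigma G$, and so halves the expected gap. Repeat until $\|r\|^2\le\sigma t$. By Markov's inequality, more than $k$ rounds are needed with probability at most $\min\{1,2^{1-k}G/t\}$. Summing over $k$ proves the claim. ∎

We next analyze the pilot run. Put $H_j=\eta(a_{j-1})-\eta(a_{j+2})$ for $j\ge0$, so that $\sum_jH_j\le3H$. The definitions give

$$\omega_j\le\omega_{j+1}\le2\omega_j,\qquad a_j-a_{j-1}\ge\omega_j/2,\qquad \phi_j/\sqrt2\le\phi_{j+1}\le\phi_j. \tag{10}$$

In particular, Proposition 1 applies to block $j$ with $\Delta=H_j$.

**Lemma 4 (The pilot estimates).**

(a) $\sum_{j\le B+2}\phi_j=O(H)$ and $\sum_{j<B}\mathbb E\hat H_j=O(H)$.

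(b) For short sums, $H_j\le\hat H_j$ always. For long sums, $\mathbb E[H_j/\hat H_j]\le3$.

*Proof.* The first bound in (a) is clear for long sums. For short sums, the terms with $w_j\le1$ satisfy $\prod(1+w_j)\le a_{B+3}/a_0\le64Q^2$, so they sum to $O(J)$. The terms with $w_j>1$ form an initial segment on which $w_j=\sqrt{J2^{-j}}$. Hence $\sum_{j\le B+2}w_j=O(J)$, as required.

Put $\delta_j=2\mathcal E_{a_j}(z_j)/\omega_j$, with $\delta_j=0$ for $j<0$. By (3) and (10), for $j\ge0$,
$$\eta(a_{j+1})-\delta_j\le h(z_j)\le\eta(a_{j-1})+\delta_j. \tag{11}$$
It follows, by telescoping for the second inequality, that

$$H_j\le\hat H_j-3\phi_j+\delta_{j-2}+\delta_{j+3},\qquad \sum_{j<B}\hat H_j\le7H+\sum_{j\le B+2}(2\delta_j+3\phi_j). \tag{12}$$

For short sums, certification gives $\delta_j\le\phi_j$. Both remaining claims then follow from (10) and (12).

For long sums, let $\bar U_j$ be the mean of $U/(\mu a_j)$ for the pilot state at $a_j$. Here $a_{j+1}=2a_j$ and $\kappa_j\omega_j=Q\epsilon/H$. Proposition 1 gives
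$$\bar U_{j+1}\le\tfrac58\bar U_j+\tfrac3{80}2^{j/2}\epsilon,\qquad\bar U_0\le\epsilon .$$
Thus $\bar U_j\le2^{j/2}\epsilon$ and $\mathbb E\delta_j\le2\phi_j$. Now (12) gives (a). Since $\hat H_j\ge3\phi_j$, it also gives
$$\mathbb E[H_j/\hat H_j]\le1+\frac{\mathbb E[\delta_{j-2}+\delta_{j+3}]}{3\phi_j}\le3 .$$
∎

**Theorem 1 (Accuracy of the whole path).** Under Assumption 1, Algorithm 2 satisfies $\mathbb E\,\mathcal E_\lambda(\hat x_\lambda)\le24\epsilon$ for every $\lambda\ge0$.

*Proof.* *The ends.* For $\lambda\le a_0$, inequality (2) bounds the gap by $\epsilon/2+a_0H\le2\epsilon$.

For $\lambda\ge a_B$, strong convexity gives $\|x^\infty-x_\lambda^*\|^2\le2H/\mu$. The proximal gradient map is nonexpansive and fixes $x_\lambda^*$, so $\|\hat x_\lambda-x^\infty\|^2\le8H/\mu$. By Remark 1(a,b), the gap is at most $4L^2H/(\mu^2\lambda)\le\epsilon$.

*Long sums.* Define $\bar U_j$ as above, now for the main run. We have $N_j\ge\kappa_j\omega_j\hat H_j/\epsilon$. Apply Proposition 1 conditionally on the past, including the pilot run, and then use Lemma 4(b). This gives $\bar U_{j+1}\le\frac58\bar U_j+\frac92\epsilon$, so $\bar U_j\le12\epsilon$. The expected gap in every block is then at most $15\epsilon+9\epsilon$.

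*Short sums.* If $\kappa_j\le m$, Proposition 1 and $H_j\le\hat H_j$ bound the expected gap by $5\epsilon$. If $\kappa_j>m$, each certified point $x$ has $h(x)\le\eta(a_{j-1})+\epsilon/\omega_j$ by (3). By (2), its gap throughout its piece is at most
$$\frac\epsilon2+\frac{\omega_j}{\lceil\nu_j\rceil}\Big(H_j+\frac\epsilon{\omega_j}\Big)\le\frac52\epsilon .$$
∎

**Remark 2.** Let $f^*=\min_Xf$. Comparison with $x_h^*$ and strong convexity show that an $\epsilon$-path satisfies, for every $\lambda>0$,
$$\mathbb Ef(\hat x_\lambda)-f^*\le\epsilon+\lambda H,\qquad \mathbb Eh(\hat x_\lambda)-h(x_h^*)\le\frac\epsilon\lambda,\qquad \mathbb E\|\hat x_\lambda-x_\lambda^*\|^2\le\frac{2\epsilon}{\mu\lambda}.$$
Since $x_\lambda^*\to x_h^*$ as $\lambda\downarrow0$, the point $\hat x_\lambda$ converges to the solution of (P) in mean square whenever $\lambda\to0$ and $\epsilon/\lambda\to0$.

## IV. Rate analysis

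We now count oracle calls, and then give two extensions.

**Theorem 2 (The cost of the whole path).** Let Assumption 1 hold. Given $x^\circ$ with $\mathbb E\,\mathcal E_{\epsilon/H}(x^\circ)\le\epsilon$, an $\epsilon$-path can be computed with
$$O\big(m+\min\{Q,\sqrt{mQ\ln Q}\}\big)$$
further calls in expectation.

*Proof.* By Theorem 1, it suffices to run Algorithm 2 with accuracy $\epsilon/24$. By (2), $x^\circ$ has expected gap at most $2\epsilon$ at the new value of $a_0$. After renaming the accuracy, we must therefore bound the cost of Algorithm 2 when $\mathbb E\,\mathcal E_{a_0}(x^\circ)=O(\epsilon)$. For random starting points we combine Proposition 2 with Jensen's inequality.

*Long sums.* Certification costs $O(m+\sqrt{mQ})=O(m+Q)$. Since $B=O(\ln Q)$, the pilot sweeps cost $O(Q)$. By Lemma 4(a),
$$\sum_{j<B}\mathbb EN_j\le\sum_{j<B}\Big(1+40Q2^{-j}+\frac QH\,\mathbb E\hat H_j\Big)=O(Q).$$
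For long sums, $Q$ is the smaller term in the stated minimum.

*Short sums.* Put $P=\sqrt{mQJ}$ and $C_j=m+\sqrt{m\kappa_j}$. The choice of $w_j$ gives

$$C_j\le\frac{2P\phi_j}H,\qquad \frac{\kappa_j\omega_j}\epsilon\le\frac{Qw_j}H. \tag{13}$$

In particular, $\sum_{j\le B+2}C_j=O(P)$.

The first pilot call has tolerance $\epsilon/\sqrt J$ and costs $O(\sqrt{mQ}\ln(2+\sqrt J))=O(P)$. By (2) and (11),
$$\mathcal E_{a_{j+1}}(z_j)\le\omega_j(2\phi_j+H_j).$$
Computing $z_{j+1}$ therefore costs $O(C_j(1+H_j/\phi_j))=O(P(\phi_j+H_j)/H)$. These costs sum to $O(P)$.

In the main run, every call to Certify starts with expected gap $O(\epsilon)$, by the proof of Theorem 1. Within a subdivided block, all calls after the first start with gap at most $\frac52\epsilon$. There are two kinds of block.

- If $\kappa_j\le m$, then $Qw_j=P$. By (13), the expected cost is $O(C_j+\kappa_j\mathbb E\nu_j)=O(C_j+P\,\mathbb E\hat H_j/H)$.
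- If $\kappa_j>m$, the expected cost is $O(C_j(1+\mathbb E\nu_j))$, and (13) gives
$$C_j\nu_j\le2\sqrt{m/\kappa_j}\;Qw_j\hat H_j/H=2P\hat H_j/H .$$

By Lemma 4(a), the sum over all blocks is $O(P)$. Step 4 of the algorithm adds one pass. ∎

The method of [19, Theorem 1] minimizes $f+\psi$ to expected accuracy $\epsilon$ with $O(m\ln\ln(m+3)+\sqrt{mLR^2/\epsilon})$ calls, where $R$ bounds the initial distance to a minimizer. Starting at $x^\infty$, we may take $R^2=2H/\mu$. Thus an $\epsilon$-path can be computed from scratch with

$$O\big(m\ln\ln(m+3)+\min\{Q,\sqrt{mQ\ln Q}\}\big) \tag{14}$$

calls in expectation.

If $\lambda$ is to be chosen after inspecting the output, one needs a guarantee that holds for all $\lambda$ at once.

**Corollary 1 (Simultaneous accuracy).** For $\delta\in(0,1)$, one can ensure $\sup_{\lambda\ge0}\mathcal E_\lambda(\hat x_\lambda)\le\epsilon$ with probability at least $1-\delta$, using $(m+\sqrt{mQ})\operatorname{polylog}(mQ/\delta)$ calls in expectation.

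*Proof.* For long sums, omit the pilot run, put $\hat H_j=H$, and certify at the start of every block. This costs $O((m+Q)\ln Q)=O(m\ln^2Q)$. For both kinds of sum, each sweep now has $e_0=0$ and
$$A\triangleq U_0+L\omega\Delta/N\le2\mu a\epsilon .$$
All other parts of the output are accurate with certainty.

Fix a sweep. Put $e_*=\max_k\|e_k\|$, $S_k=\sum_{j<k}\|\xi_j\|^2$ and $\alpha=4\kappa/N$. By (4), (5) and (7), on every outcome,
$$\|\rho_k\|^2+S_k\le R_k\le3A+2\alpha e_*^2 .$$
For $p\ge2$ and an absolute constant $C$,
$$\|e_*\|_{L^p}^2\le Cp^3\|S_N\|_{L^{p/2}} .$$
This follows from Doob's maximal inequality, Burkholder's square function inequality with constant $p-1$ [4], and the dual Doob inequality $\|\sum\mathbb E_kZ_k\|_{L^q}\le q\|\sum Z_k\|_{L^q}$ for $Z_k\ge0$ and $q\ge1$.

Lengthen each sweep by a factor $O(p^3)$, so that $2\alpha Cp^3\le1/2$. Then $\|e_*\|_{L^p}^2\le6Cp^3A$. By (8) and Markov's inequality, the gap is $O(p^3\epsilon)$ on the whole block, except with probability $\exp(-p)$. The number of blocks is polynomial in $Q$. Take $p=O(\ln(Q/\delta))$, replace $\epsilon$ by a small multiple of $\epsilon/p^3$, and apply a union bound. ∎

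**Corollary 2 (Nonsmooth components).** Let $X$ be compact and $H\ge\max_Xh$. Replace Assumption 1(b) by the condition that each $f_i$ is convex and $C_f$-Lipschitz, and let an oracle call evaluate a proximal map of one $f_i$. Then (14) and Corollary 1 hold with $Q=C_f^2H/(\mu\epsilon^2)$.

*Proof.* The Moreau envelope of $f_i$ with smoothness $L=C_f^2/\epsilon$ lies between $f_i-\epsilon/2$ and $f_i$. Its gradient requires one proximal call. Compute a path of accuracy $\epsilon/2$ for the envelopes. ∎

## V. Lower bound

We show that Theorem 2 is optimal already for $h(x)=\frac12\|x\|^2$ on the unit ball. By rescaling $x$, $f$ and $h$, we may assume $L=\mu=1$ and $H=1/2$, so that $Q=1/(2\epsilon)$. Throughout, $\epsilon$ is below a sufficiently small absolute constant.

The construction uses smoothed maxima, as in [11], and random orthonormal directions, as in [21]. It places many separate hard problems, called *windows*, along one path. They are arranged so that a query advances at most two of them.

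Put $K=500$ and
$$\beta=\min\Big\{2\ln\frac1\epsilon,\ \frac1{2K^2m\epsilon}\Big\},\qquad c(u)=\frac18\exp\big(-\beta(u-\tfrac14)\big),\qquad \tau(u)=K\sqrt{\frac{(m+1/c(u))\,\epsilon}\beta}.$$
On $[\frac14,\frac12]$ we have $\sqrt\epsilon/8\le c\le1/8$ and, for small $\epsilon$, $\beta\tau\le1$.

Set $u_1=1/4$ and $u_{l+1}=u_l+\tau(u_l)$, and keep the points $u_1,\dots,u_W$ that are at most $1/2$. Write $c_l=c(u_l)$ and $\tau_l=\tau(u_l)$. Let $\ell_l$ be the tangent at $u_l$ to the convex function $c/\beta$. Its slope is $-c_l$. Define

$$\lambda_l=\frac{c_l}{u_l-c_l},\qquad A_l=1+\frac1{m\lambda_l},\qquad T_l=\Big\lceil\frac{\sqrt{A_l}}2\Big\rceil,\qquad g_l^2=256\,m\lambda_lT_l\,\epsilon,$$

and put $M=m\sum_lT_l$. Note that $2c_l\le\lambda_l\le8c_l\le1$ and $\sqrt{A_l}/2\le T_l\le\sqrt{A_l}$.

**Lemma 5 (Number and separation of windows).** We have $M=\Omega(m+\min\{Q,\sqrt{mQ\ln Q}\})$, and

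$$\ell_l(u_l)-\ell_k(u_l)\ge5T_lg_l^2\qquad\text{for }k\ne l. \tag{15}$$

*Proof.* Clearly $M\ge m$. Also,
$$mT_l\ge\tfrac16\sqrt{m(m+1/c_l)}=\frac{\tau_l}{6K}\sqrt{m\beta/\epsilon}.$$
Since $\sum_l\tau_l\ge1/4$, the first claim follows from the choice of $\beta$.

The inequality $\beta\tau\le1$ implies $\tau_l\le2\tau_{l-1}$. Hence $|u_k-u_l|\ge\tau_l/2$ for $k\neq l$. Within distance $\tau_l/2$ of $u_l$, the second derivative of $c/\beta$ is at least $\beta c_l/2$. Taylor's formula with integral remainder gives
$$\ell_l(u_l)-\ell_k(u_l)\ge\beta c_l\tau_l^2/16=K^2(mc_l+1)\epsilon/16 .$$
This exceeds $10240(mc_l+1)\epsilon\ge1280(m\lambda_l+1)\epsilon\ge5T_lg_l^2$. ∎

Let $z$ have coordinates $z_{l,t}$ for $1\le l\le W$ and $1\le t\le T_l$. Define
$$\Psi(u,z)=\max_{l,t}\big\{\ell_l(u)+g_lz_{l,t}-2(t-1)g_l^2\big\},$$
and let $\Phi$ be its Moreau envelope with parameter one. Write $\mathbf e_{l,t}$ for the coordinate vectors. A point $(u',z')$ is the proximal point of $(u,z)$ exactly when

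$$(u,z)-(u',z')=\sum_{l,t}p_{l,t}\,(-c_l,\ g_l\mathbf e_{l,t}) \tag{16}$$

for a probability vector $p$ supported on the pieces that are maximal at $(u',z')$. In that case (16) equals $\nabla\Phi(u,z)$.

Choose a uniformly random orthonormal family of $M$ vectors $b_{i,l,t}$ in $\mathbb R^d$, with $d$ large. Let $V_i$ have columns $b_{i,l,t}$. For $x=(u,y)\in\mathbb R\times\mathbb R^d$, put
$$f_i(x)=\Phi(u,V_i^Ty).$$
Each $f_i$ is convex and $1$-smooth.

**Lemma 6 (The path visits every window).** There are weights $p_t\in[\frac1{2T_l},\frac3{2T_l}]$ such that
$$x^*_{\lambda_l}=\Big(u_l-c_l,\ -\frac{g_l}{m\lambda_l}\sum_{i,t}p_t\,b_{i,l,t}\Big).$$

*Proof.* Put $p_t=1/T_l+(T_l+1-2t)/A_l$. These weights sum to one, and they lie in the stated interval because $2T_l(T_l-1)\le A_l$. Let $x$ be the displayed point.

For each $i$, use these weights on window $l$ in (16). This gives $u'=u_l$ and $z'_{l,t}=-g_lA_lp_t$, with all other coordinates zero. At this point all pieces of window $l$ have the value
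$$\ell_l(u_l)-g_l^2(A_l/T_l+T_l-1)\ge\ell_l(u_l)-5T_lg_l^2 .$$
By (15) they are maximal, so $(u',z')$ is the proximal point. Averaging (16) over $i$ gives $\nabla f(x)=-\lambda_lx$. Finally, $\|x\|^2\le\frac14+576\epsilon/\lambda_l<1$ for small $\epsilon$, so $x$ is feasible. ∎

Call a set $S$ of pairs $(l,t)$ a *prefix* if it contains an initial segment of each window and nothing else.

**Lemma 7 (A query exposes at most two pieces).** There is $\zeta>0$, independent of $d$, with the following property. For every prefix $S$ and every $(u,z)$ with $z$ supported on $S$, there is a prefix $S^+\supseteq S$ with $|S^+\setminus S|\le2$ such that, on the open ball of radius $\zeta$ about $(u,z)$, the function $\Phi$ does not depend on the coordinates $z_{l,t}$ outside $S^+$.

*Proof.* Let $(u',z')$ be the proximal point. By (16), a piece $(l,t)\notin S$ has its value there in the interval
$$\ell_l(u')-2(t-1)g_l^2-[0,g_l^2].$$
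Among the windows not contained in $S$, choose the last with $u_l\le u'$ and the first with $u_l>u'$, when they exist. Add the first missing piece of each to form $S^+$.

Within a chosen window $l$, every later piece is at least $g_l^2$ below the added piece. Now let $l$ be the left chosen window and $k<l$. The function $\ell_l-\ell_k$ is increasing, so (15) gives $\ell_l(u')-\ell_k(u')\ge5T_lg_l^2$. Every missing piece of window $k$ is therefore at least $3T_lg_l^2$ below the added piece. The right side is symmetric.

Thus every piece outside $S^+$ is at least $\min_lg_l^2$ below the maximum. The proximal map is nonexpansive and there are finitely many affine pieces. These pieces consequently stay inactive on a ball whose radius depends only on $\Psi$. By (16), the corresponding partial derivatives of $\Phi$ vanish on that ball. ∎

**Theorem 3 (Optimality).** There is an absolute constant $Q_0$ such that, for all $m\ge1$ and $Q\ge Q_0$,
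$$\mathsf N_{\rm path}=\Omega\big(m+\min\{Q,\sqrt{mQ\ln Q}\}\big).$$
Consequently, (1) holds.

*Proof.* Suppose an algorithm makes at most $M/64$ calls in expectation on every instance. We show that it does not compute an $\epsilon$-path.

*A simulated oracle.* Maintain a prefix $S_i$ for each component, initially empty. Call the vectors indexed by these prefixes *revealed*. On a query $(i,(u,y))$, proceed as follows.

1. Form $z$ from $V_i^Ty$ by setting the coordinates outside $S_i$ to zero.
2. Replace $S_i$ by the prefix $S_i^+$ that Lemma 7 assigns to $(u,z)$.
3. Return the value and gradient of the function obtained from $f_i$ by setting the unrevealed columns of $V_i$ to zero.

Run the simulation for at most $M/16$ calls.

The answers, and the choice of which vectors to reveal, depend only on the algorithm's random seed and the revealed vectors. Given the history, the unrevealed vectors are therefore a uniformly random orthonormal family in the orthogonal complement of the revealed ones. For any point of the unit ball determined by the history, its projection onto their span has mean squared norm at most $M/(d-M)$.

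Apply this to each query and, if the algorithm stops, to its $W$ outputs $\hat x_{\lambda_l}$. For large $d$, Markov's inequality and a union bound show that, with probability at least $9/10$, all these projections have norm less than $\min\{\zeta,\sqrt{8\epsilon}\}$. On this event, Lemma 7 shows that the simulated and true answers agree.

*The remaining error.* The true run stops within $M/16$ calls with probability at least $3/4$. Hence, with probability at least $1/2$, it does so and the event above holds. At most $M/8$ vectors have then been revealed.

Give window $l$ the weight $\pi_l=mT_l/M$. The windows in which at least half of the $mT_l$ vectors are unrevealed have total weight at least $3/4$. For such a window, Lemma 6 shows that the projection of $x^*_{\lambda_l}$ onto the unrevealed span has squared norm at least
$$\frac{mT_l}2\Big(\frac{g_l}{2m\lambda_lT_l}\Big)^2=\frac{32\epsilon}{\lambda_l}.$$
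The projection of $\hat x_{\lambda_l}$ has squared norm at most $8\epsilon\le8\epsilon/\lambda_l$. Therefore
$$\mathcal E_{\lambda_l}(\hat x_{\lambda_l})\ge\frac{\lambda_l}2\|\hat x_{\lambda_l}-x^*_{\lambda_l}\|^2\ge4\epsilon .$$
Averaging over the instance and the seed gives
$$\sum_l\pi_l\,\mathbb E\,\mathcal E_{\lambda_l}(\hat x_{\lambda_l})\ge\tfrac12\cdot\tfrac34\cdot4\epsilon>\epsilon .$$
So some fixed instance and some $\lambda_l$ violate Definition 1. Lemma 5 now gives the lower bound. Since $\mathsf N_{\rm path}\ge\mathsf N_{\rm one}$, Theorem 2 completes the proof of (1). ∎

## VI. Concluding remarks

For a smooth convex finite sum with a strongly convex regularizer, formula (1) gives the cost of the entire regularization path relative to one solve, for every number of components. It also answers, in an optimal form, the question in [3] of whether variance reduction can be combined with iterative regularization. The method uses the SARAH estimator, and we make no claim about IAG, SAG, SAGA or MISO themselves.

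Two limits should be kept in mind. The lower bound requires high dimension and concerns general smooth components, so special losses may admit faster methods. The factor $\ln\ln m$ in (14) belongs to the initial solve. By (1), it can be removed for the path exactly when it can be removed, in the same range of parameters, for that single problem.
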